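# THE CRITICAL FAIRNESS WEIGHT: WHEN TRAINING AN ADDITIVE EQUALIZED-ODDS MODEL BECOMES NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fairness-aware Additive Network (FAN) seeks a less discriminatory lending rule by adding a soft equalized-odds penalty to the cross-entropy of an additive logistic model. We determine how far the penalty weight can be raised before efficient global training becomes impossible in the worst case. For two groups with fixed group–outcome proportions, and scores with no norm constraint, there is an exact critical weight λ\*. Up to λ\*, a linear program reaches any fixed accuracy over any linear space of scores containing the constants. Above λ\*, it is NP-hard to come within some constant of the best linear scorecard, even using all pairwise interactions. At the proportions of FAN's mortgage sample, 0.0363 < λ\* < 0.0364. For the unsquared penalty, the critical weight is the smallest group–outcome proportion. For threshold-averaged disparity, it is zero.

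## 1 INTRODUCTION

A lender asked to search for a less discriminatory alternative needs to know when the search is complete (Black et al., 2024). A training run may produce a model with smaller disparities and still leave a much better one undiscovered.

Anonymous (2026), hereafter *the FAN paper*, conducts this search with an additive model and a smooth equalized-odds (EO) penalty. On Home Mortgage Disclosure Act (HMDA) data, weights of 1, 2 and 3 reduce disparities at almost no cost in fit. Its theory relates the penalty to threshold decisions and studies generalization, but gives no guarantee that training approaches the optimum. We ask at which weights any efficient method could offer that guarantee.

We make three contributions. First, we identify the exact boundary for FAN's squared penalty, for every choice of group–outcome proportions. The boundary depends both on the curvature of the loss and on how large a disparity can survive at an optimum.

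Second, we find the boundaries for two natural strengthenings. Removing the square gives a critical weight equal to the smallest proportion, and on an explicit range above it we find the optimal polynomial-time error exactly. Penalizing the threshold-averaged disparity makes training hard at every positive weight.

Third, we quantify the obstruction. At the HMDA proportions and weight 3, an error of 0.2 nats is NP-hard to guarantee, while a constant prediction guarantees 0.538. As the weight grows, the best guarantee approaches that of the constant prediction.

These are worst-case statements about the training objective. They do not imply that the reported HMDA fits are suboptimal, and we give a condition that certifies optimality on a particular data set.

## 2 RELATED WORK

Equalized odds is due to Hardt et al. (2016). FAN's soft version measures violations of the balance conditions of Kleinberg et al. (2017). The closest lower bound is by Woodworth et al. (2017). Under a random K-XOR assumption, they show that it is hard to compete in hinge loss with linear predictors whose signs satisfy EO. Their result allows arbitrary output models. Ours restricts the output to FAN's form, assumes only P ≠ NP, and locates the weight at which hardness begins. Laufer et al. (2025) show that a full-information search for less discriminatory rules is NP-hard but admits a (1+ε)-approximation. For additive logistic scores, approximation also fails.

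Relaxed fairness criteria have been studied for fidelity (Lohaus et al., 2020), stability (Bendekgey & Sudderth, 2021) and consistency (Song et al., 2026). Letting the loss absorb a nonconvex surrogate at small weights is in the spirit of Bendekgey & Sudderth. Our algorithms use the truncation of Huber (1964) and convex envelopes, as in Udell & Boyd (2016).

Our reduction borrows the encoding of two-prover games as quadratic programs (Bellare & Rogaway, 1995) and the use of linear consistency constraints on Label Cover (Guruswami et al., 2016). Diakonikolas et al. (2011) and Bhattacharyya et al. (2018) prove that polynomial threshold functions cannot efficiently compete with halfspaces in classification error. Here the unpenalized problem is convex, so all hardness must come from the penalty. We also need binary features in order to cover arbitrary shape functions.

## 3 FAIRNESS-AWARE ADDITIVE MODELING

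### 3.1 ARCHITECTURE

Each training row has features $X$, a group $A\in\{0,1\}$ and an outcome $Y\in\{0,1\}$. The four *cells* $c=(a,y)$ have fixed positive rational masses $p_c$. The numbers of rows and features may grow. A *pairwise additive score* is

$$s(X)=\beta_0+\sum_i f_i(X_i)+\sum_{i<j}f_{ij}(X_i,X_j),$$

and it predicts the probability $\sigma(s)=1/(1+e^{-s})$.

A *score space* is a linear space of scores on the training rows that contains the constants and is given by a rational spanning set. Examples are linear scorecards, additive splines with fixed knots, and all pairwise additive scores.

### 3.2 FAIRNESS OBJECTIVE

The *profile* $S=(S_c)$ of a score lists its distribution in each cell. With $\ell_1=-\log\sigma$ and $\ell_0=-\log(1-\sigma)$, the objective is

$$F(S)=\mathrm{BCE}(S)+\Phi(S),\qquad \mathrm{BCE}(S)=\sum_{a,y}p_{ay}\,\mathbb E\,\ell_y(S_{ay}).$$

Put $\Delta_y=\mathbb E\sigma(S_{1y})-\mathbb E\sigma(S_{0y})$ and

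$$\mathcal P_{\rm EO}=\Delta_0^2+\Delta_1^2,\qquad \mathcal D=\frac14\sum_y\int_0^1\big(\Pr[\sigma(S_{1y})\ge u]-\Pr[\sigma(S_{0y})\ge u]\big)^2du .$$

FAN uses $\Phi=\lambda\mathcal P_{\rm EO}$. We also consider $\mu\sqrt{\mathcal P_{\rm EO}}$, suggested in its Appendix C, and $\lambda\mathcal D$, where $\mathcal D$ is the dispersion in its Proposition 2. All weights are fixed constants.

We omit FAN's sparsity penalties on gates. They do not affect the lower bounds, because a gate can be shrunk while its subnetwork's output is enlarged.

### 3.3 ESTIMATION

An error $\varepsilon$ is *attainable* if a polynomial-time algorithm, given data and a score space, returns a score within $\varepsilon$ of the infimum of $F$ on that space. A penalty is *tractable* if every fixed positive error is attainable.

An error $\varepsilon$ is *NP-hard* if, for binary features, it is NP-hard to find any pairwise additive score whose objective is at most $\varepsilon$ above the infimum over linear scores. A penalty is *hard* if some positive error is NP-hard. Hardness therefore applies to every subnetwork width and every rule for selecting interactions.

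## 4 THE CRITICAL WEIGHT

### 4.1 THE SQUARED PENALTY

Take an ordered pair $(h,l)$ of distinct cells with the same outcome. Write $p=\min(p_h,p_l)$, $q=1-p_h-p_l$ and

$$\psi_h(x)=(1-x)(p_h-px),\qquad \psi_l(x)=(1-x)(p_l+px).$$

For finitely supported random variables $x_h,x_l$ in $(0,1)$, define

$$M_r=\mathbb E\big[\psi_h(x_h)(\operatorname{logit}x_h)^r\big]+\mathbb E\big[\psi_l(x_l)(\operatorname{logit}x_l)^r\big],\qquad r=0,1.$$

Let $\mathcal R=\{(M_0,M_1):0<M_0<q,\ M_1>M_0\operatorname{logit}(M_0/q)\}$, an open convex set, and put

$$\Gamma_{hl}=\sup\{\mathbb Ex_h-\mathbb Ex_l:(M_0,M_1)\in\mathcal R\},\qquad \lambda^*=\min_{(h,l)}\frac{\min(p_h,p_l)}{2\,\Gamma_{hl}} .$$

**Proposition 1.** *The penalty $\lambda\mathcal P_{\rm EO}$ is tractable for $0\le\lambda\le\lambda^*$ and hard for $\lambda>\lambda^*$.*

The penalty charges a marginal price $2\lambda|\Delta_y|$ for disparity. Cross-entropy has enough curvature to absorb any price up to the mass $p$ of the smaller cell. The set $\mathcal R$ expresses the first-order conditions for the intercept and scale of the score, so $\Gamma_{hl}$ is the largest gap an optimum can retain at price $p$. Hardness begins as soon as some data set can push the price higher.

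The convex program defining $\Gamma_{hl}$ has a closed-form bracket.

**Proposition 2.** *Let $x^\circ\in(0,1)$ solve $\psi_l(x)=qx$. Then $1-x^\circ\le\Gamma_{hl}\le1$. If $x^\circ\le1/2$, then with $z=x^\circ/(1-x^\circ)$ and $\beta=1/(q(1+z)^2-p)$,*

$$\Gamma_{hl}\le1-x^\circ+\frac{\beta p_h}{z}\exp\Big(-2-z-\frac1{\beta p_h}\Big).$$

The argument for Proposition 1 also gives a certificate that is valid at every weight.

**Corollary 1.** *A stationary point of $\mathrm{BCE}+\lambda\mathcal P_{\rm EO}$ on a score space is a global minimizer if $2\lambda|\Delta_y|\le\min_a p_{ay}$ for both $y$.*

### 4.2 STRONGER PENALTIES

The squared penalty exerts little pressure on small gaps. Removing the square holds the price constant.

**Proposition 3.** *Let $p$ be the smallest cell mass, $p'$ the mass of the other cell with the same outcome, and $p''$ the second smallest of the four masses. The penalty $\mu\sqrt{\mathcal P_{\rm EO}}$ is tractable for $0\le\mu\le p$ and hard for $\mu>p$. Define*

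$$\gamma(\mu)=\mu-p-p\log(\mu/p).$$

*If $p<\mu\le p''$ and $\gamma(\mu)\le p'\big(1-(p+p')\mu/p\big)$, then every error above $\gamma(\mu)$ is attainable and every error below it is NP-hard.*

The FAN paper proves $\mathcal P_{\rm EO}/4\le\mathcal D$. This inequality does not force threshold disparities to be small when the penalty is small, so one might prefer to penalize $\mathcal D$ directly. Doing so removes the tractable range.

**Proposition 4.** *(a) The penalty $\lambda\mathcal D$ is hard for every $\lambda>0$.*

*(b) Let $H$ be the entropy of $Y$. For each of the three penalties, every error below $H$ is NP-hard at all sufficiently large weights. The best constant score has error at most $H$.*

## 5 IMPLICATIONS AT THE HMDA PROPORTIONS

The FAN paper's training sample has $p_{11}\approx0.0665$, $p_{01}\approx0.1618$, $p_{10}\approx0.1544$ and $p_{00}\approx0.6172$, so $H\approx0.537$. Table 1 evaluates our results at these masses. Appendix B gives the calculations.

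Table 1: Worst-case training guarantees at the HMDA cell masses.

| Penalty | Critical weight | Above the critical weight |
|---|---|---|
| $\lambda\mathcal P_{\rm EO}$ | between 0.0363 and 0.0364 | error 0.2 is NP-hard at $\lambda=3$ |
| $\mu\sqrt{\mathcal P_{\rm EO}}$ | $p_{11}$ | optimal error is $\gamma(\mu)$ for $\mu\le p_{10}$ |
| $\lambda\mathcal D$ | 0 | hard at every weight |

The FAN paper uses two normalizations, $\mathcal P_{\rm EO}$ in its main text and $\mathcal P_{\rm EO}/4$ in its Appendix G. Under either one, all its positive weights exceed $\lambda^*$.

A particular sample may nevertheless be easy. Under the second normalization, its Table 8 bounds the training prices by about 0.021, 0.036 and 0.047, all below $p_{11}$. Corollary 1 would certify those fits if they were stationary on a score space, which the reported numbers do not establish. Under the first normalization, the bounds are four times larger and do not verify the condition.

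## 6 CONCLUSION

Unless P = NP, a polynomial-time guarantee of near-optimal training on all data sets extends exactly to $\lambda^*$. At the weights used in the FAN paper, such a guarantee must rest on properties of the data, such as the condition in Corollary 1. Our lower bounds concern the logistic link, interactions of order at most two, and scores with no fixed norm budget. We do not determine the optimal error at finite weights above the critical one, except on the range in Proposition 3.

# APPENDIX

## A OMITTED PROOFS

Exchanging the outcomes and negating the score preserves all three objectives. When we single out a pair of cells, we may therefore assume that their outcome is 1. We write $F^*(V)=\inf_{t,b\in\mathbb R}F(tV+b)$.

For $z>0$, put $\chi_z(x)=\operatorname{logit}x-\log z-1-z$. The function $x\chi_z(x)$ is convex and is stationary at $x=z/(1+z)$, so

$$x\chi_z(x)\ge-z\qquad(0<x<1).\tag{1}$$

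We use two published results.

**Theorem 1** (Label Cover; Arora et al., 1998; Raz, 1998). *For every $\eta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. The input is a bipartite graph with a map $\Pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e=(u,v)$ if $\Pi_e$ sends the label of $u$ to that of $v$. Distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than an $\eta$ fraction.*

**Theorem 2** (Khintchine's inequality; Szarek, 1976). *For independent uniform signs $\epsilon_r$ and $d\in\mathbb R^N$, we have $\mathbb E|\sum_r\epsilon_rd_r|\ge\|d\|_2/\sqrt2\ge\|d\|_1/\sqrt{2N}$.*

### A.1 CONVEXITY

**Lemma 1.** *Let $\varphi=m\ell_y+\kappa\sigma$ with $m>0$. If $|\kappa|\le m$, then $\varphi$ is strictly convex. Otherwise there is a convex $\tilde\varphi$ with $0\le\varphi-\tilde\varphi\le|\kappa|-m-m\log(|\kappa|/m)$.*

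*Proof.* The first claim follows from

$$\varphi''=\sigma'\,[m+\kappa(1-2\sigma)].\tag{2}$$

For the second, reflecting $s$ and adding an affine function reduces to $y=1$ and $\kappa>m$. Then $\varphi'=(1-\sigma)(\kappa\sigma-m)$. Thus $\varphi$ decreases up to $s_0=\operatorname{logit}(m/\kappa)$, and it is convex on that half-line by (2). It then increases from $m+m\log(\kappa/m)$ toward $\kappa$. Take $\tilde\varphi(s)=\varphi(\min(s,s_0))$. □

These convex functions have affine asymptotes at both ends. Each is therefore approximated uniformly on $\mathbb R$ by a maximum of finitely many rational affine functions. Consequently, *a finite maximum of sums of their cell averages, plus constants, can be minimized over a score space to any fixed accuracy by one linear program of polynomial size.* A maximum over a bounded set of prices reduces to this case by taking a fixed finite grid of prices.

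### A.2 THE REDUCTION

All three penalties are nonnegative and, for a constant $L$, satisfy

$$|\Phi(S)-\Phi(S')|\le L\sum_c\mathbb E|\sigma(S_c)-\sigma(S'_c)|\tag{3}$$

under every coupling. Hence $|F(S)-F(S')|\le(1+L)\max_c\mathbb E|S_c-S'_c|$.

Call $W$ a *spread* of $V$ if both profiles are finitely supported and can be coupled with $\mathbb E[W_c\mid V_c]=V_c$ in every cell.

**Lemma 2.** *If $W$ is a spread of $V$, every error below $F^*(V)-F(W)$ is NP-hard.*

*Proof.* Fix $\varepsilon>0$. We map Label Cover instances to data sets. A satisfiable instance will admit a linear score with $F\le F(W)+C\varepsilon$. An instance of value at most $\eta$ will have $F\ge F^*(V)-C\varepsilon$ for every pairwise additive score. The constant $C$ depends only on $L$, so this proves the lemma.

**Constants.** Let $F_0$ be the objective of the zero score and $\pi_{\min}$ the smaller outcome mass. Choose a rational $\delta\in(0,1/2]$ with $\delta(2F_0+2+4L)\le\varepsilon$, and put $K=3F_0/(\delta\pi_{\min})\ge1$.

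By rounding values and probabilities, choose an integer $g$ and finitely supported pairs $(U_c,Z_c)$ with rational probabilities and $Z_c\in g^{-1}\mathbb Z$. Choose them so that $Z_c$ can be coupled to $W_c$, and $\mathbb E[Z_c\mid U_c]$ to $V_c$, at mean distance at most $\varepsilon/K$. Let $B\ge1$ bound every $|Z_c|$.

Take $\eta=(\varepsilon/(3KB))^2$ and the corresponding alphabet $\Sigma$. Finally let $N=k^4$ for a sufficiently large constant integer $k$. Constants in $O(\cdot)$ may depend on all earlier choices, but not on $k$, the instance or the score.

**Features.** The *positive types* are a symbol $\star$ and the pairs $(w,a)$ of a vertex and a label. Each positive type $j$ has a mirror type $\bar j$, and $\bar{\bar j}=j$. Each type has a block of $N+1$ binary features. We identify a row with the set of its features that equal one.

To draw a row, first draw a uniform edge $e=(u,v)$. Its *local types* are $\star$, all $(u,a)$, all $(v,a)$, and their mirrors. Order each local block uniformly and independently as $j_0,\dots,j_N$. The *null families* are

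- $\{j,\bar j\}$, for each local $j$;
- $\{\overline{(v,a)}\}\cup\{(u,a'):\Pi_e(a')=a\}$, for each $a\in\Sigma$;
- $\{\bar\star\}\cup\{(v,a):a\in\Sigma\}$.

For a family $\mathcal N$ and $R\subseteq\{1,\dots,N\}$, put $\mathcal N_R=\{j_r:j\in\mathcal N,\ r\in R\}$. A random $R$ of density $\alpha$ contains each index independently with probability $\alpha$.

**Test rows.** The two *anchors* are $\varnothing$ and $\{\star_1,\dots,\star_g\}$. The other tests are:

1. $\{j_0\}$, for each local $j$.
2. $\mathcal N_R$, for each null family, once at density $1/2$ and once at density $1/4$.
3. $\{i_0\}\cup\{j,\bar j\}_R$ at density $1/2$, for all local $i,j$.
4. $\{i_1,\dots,i_N\}\cup\{j_1,\dots,j_N\}$ with outcome 1, and its mirror image with outcome 0, for all positive local $i,j$, possibly equal.
5. $\{j_1,\dots,j_k\}$ with outcome 1, for each positive local $j$.

The anchors and tests 1–3 are used with both outcomes. Each test is a distribution over rows that includes the random edge, so the number of tests depends only on $|\Sigma|$. The test mixture for outcome $y$ gives weight $1/3$ to each anchor and divides the rest equally among the other tests with that outcome.

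**Main rows.** In cell $c$, draw $U_c$. Then draw independent values $Z^a$, $a\in\Sigma$, from the law of $Z_c$ given $U_c$. For each $a$, include $j_1,\dots,j_{g|Z^a|}$, where $j=(v,a)$ if $Z^a\ge0$ and $j=\overline{(v,a)}$ otherwise.

Each cell consists of a $1-\delta$ fraction of main rows and a $\delta$ fraction of test rows. All probabilities have a common denominator linear in the number of edges. Replicating rows therefore gives a data set of polynomial size with exactly the prescribed cell masses.

**Completeness.** Given a satisfying labeling, put weight $1/g$ on each feature in block $\star$ and in each block $(w,\text{label of }w)$. Put weight $-1/g$ on their mirrors and zero elsewhere, with intercept zero. The main rows then have profile $Z$.

The weights in a null family sum to zero. Hence the anchors and tests 1–3 have scores in $[-1,1]$, while tests 4–5 have the correct sign or score zero. Every test row has loss below 2, so

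$$F\le F(Z)+\delta(2+4L)\le F(W)+C\varepsilon.$$

**Soundness.** On binary features, a pairwise additive score has the form

$$f(I)=b+\sum_{\alpha\in I}\theta(\alpha)+\sum_{\{\alpha,\alpha'\}\subseteq I}Q(\alpha,\alpha').$$

Since $F^*(V)\le F_0$, we may assume $F(f)\le F_0$. Write $\|\cdot\|=\mathbb E|\cdot|$, where the expectation includes the edge and the orderings. Write $X\approx X'$ when $\|X-X'\|=O(N^{-1/2})$. Conditional expectation preserves this relation.

We have $\ell_1(s)\ge s_-$ and $\ell_0(s)\ge s_+$, the negative and positive parts of $s$. Thus $\|f\|\le K$ on each anchor and $\|f\|=O(1)$ on tests 1–3. On tests 4–5, the part of $f$ with the wrong sign has norm $O(1)$.

Let $\theta_j$ be the mean of $\theta$ on block $j$. Let $Q_{ij}$ be the mean of $Q$ over pairs of distinct features from blocks $i$ and $j$. The first anchor and test 1 give $|b|\le K$ and $\|\theta_j\|=O(1)$.

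*Step 1: mirrors reverse interactions.* Put $d_r=Q(i_0,j_r)+Q(i_0,\bar j_r)$. Subtracting test 2 from test 3 gives $\|\theta(i_0)+\sum_{r\in R}d_r\|=O(1)$. The same holds for the complement of $R$, which has the same law. Subtract the two expressions and apply Theorem 2. Since the $d_r$ are identically distributed, $d_1\approx0$. That is,

$$Q(i_0,j_1)\approx-Q(i_0,\bar j_1).\tag{4}$$

Averaging over orderings gives $Q_{ij}\approx-Q_{i\bar j}\approx Q_{\bar i\bar j}$.

*Step 2: mean interactions vanish.* Given the edge, test 4 with $i=j$ has mean score $b+N\theta_j+\binom N2Q_{jj}$. Jensen's inequality gives $(Q_{jj})_-\approx0$. The mirror test gives $(Q_{\bar j\bar j})_+\approx0$. By Step 1, $Q_{jj}\approx Q_{\bar j\bar j}\approx0$.

For $i\ne j$, the mean score is $b+N(\theta_i+\theta_j)+\binom N2(Q_{ii}+Q_{jj})+N^2Q_{ij}$. The same argument gives $Q_{ij}\approx0$. Step 1 extends this to all local types.

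*Step 3: individual interactions vanish.* Suppose $i\ne j$, and let $\mathbb E_j$ average over the ordering of block $j$. The right side of (4) does not depend on that ordering. Hence $X=Q(i_0,j_1)$ satisfies $X\approx\mathbb E_jX$. By symmetry $X\approx\mathbb E_iX$, so

$$X\approx\mathbb E_i\mathbb E_jX=Q_{ij}\approx0.$$

For $i=j$, equation (4) now gives $Q(j_0,j_1)\approx-Q(j_0,\bar j_1)\approx0$.

*Step 4: linear constraints hold.* For a null family $\mathcal N$, put $d_r=f(\mathcal N_{\{r\}})-b$. Let $R$ have density $1/2$, and let $R'$ retain each element of $R$ independently with probability $1/2$. Since $f$ is quadratic,

$$\sum_{r\in R}d_r=4\,\mathbb E_{R'}f(\mathcal N_{R'})-f(\mathcal N_R)-3b.$$

Test 2 bounds the norm of the right side by $O(1)$. As in Step 1, $d_1\approx0$. Step 3 and averaging then give

$$\sum_{j\in\mathcal N}\theta(j_1)\approx0,\qquad\sum_{j\in\mathcal N}\theta_j\approx0.\tag{5}$$

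For $\mathcal N=\{j,\bar j\}$, averaging over block $\bar j$ alone gives $\theta(j_1)\approx-\theta_{\bar j}\approx\theta_j$.

*Step 5: positive types have nearly nonnegative weights.* Given the edge, test 5 has mean score $b+k\theta_j+\binom k2Q_{jj}$. Since $k^2\|Q_{jj}\|=O(1)$, we obtain $\|(\theta_j)_-\|=O(1/k)$ for positive $j$.

*Step 6: decoding.* Put $t=g\theta_\star$ and $\zeta_w(a)=g\theta_{(w,a)}$. The anchors and Step 2 give $|t|\le3K$ for large $k$. Let $\rho_w$ be the probability vector proportional to $(\zeta_w)_+$, chosen arbitrarily if that vector is zero. Then

$$\|\zeta_w-t\rho_w\|_1\le2\|(\zeta_w)_-\|_1+\Big|\sum_a\zeta_w(a)-t\Big|.$$

By (5) and Step 5, this has expectation $O(1/k)$ for both $w=u$ and $w=v$. Let $\Pi_e$ act on vectors by summing over preimages. Equation (5) also gives $\|\zeta_v-\Pi_e\zeta_u\|_1\approx0$. Therefore

$$|t|\,\mathbb E\|\rho_v-\Pi_e\rho_u\|_1=O(1/k).$$

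Label every vertex $w$ independently from $\rho_w$. If the instance has value at most $\eta$, then

$$\eta\ge\mathbb E\langle\rho_v,\Pi_e\rho_u\rangle\ge\mathbb E\|\rho_v\|_2^2-\mathbb E\|\rho_v-\Pi_e\rho_u\|_1 .$$

Thus $t^2\,\mathbb E\|\rho_v\|_2^2\le9K^2\eta+O(1/k)$.

*Step 7: the main rows have nearly the profile $tV+b$.* By Steps 3, 4 and 6, the score of a main row is within $O(1/k)$ in mean of $b+t\sum_a\rho_v(a)Z^a$. Given $e$ and $U_c$, this sum has mean $\mathbb E[Z_c\mid U_c]$ and variance at most $B^2\|\rho_v\|_2^2$. The score is therefore within $\varepsilon+O(k^{-1/2})$ in mean of $b+t\,\mathbb E[Z_c\mid U_c]$. For large $k$, it can be coupled to $tV_c+b$ at mean distance at most $5\varepsilon$.

The profile $S$ of the main rows thus has $F(S)\ge F^*(V)-5(1+L)\varepsilon$. Also $\mathrm{BCE}(S)\le2F_0$. By (3),

$$F(f)\ge F(S)-\delta(2F_0+4L)\ge F^*(V)-C\varepsilon.\qquad\square$$

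### A.3 PROOF OF PROPOSITION 1 AND COROLLARY 1

The case $\lambda=0$ is convex, so let $\lambda>0$. Put $\underline p_y=\min_ap_{ay}$ and

$$G=\mathrm{BCE}+\sum_y\ \max_{|\nu|\le\underline p_y}\Big(\nu\Delta_y-\frac{\nu^2}{4\lambda}\Big).$$

By Lemma 1, $G$ is strictly convex in the vector of scores. The maximizing price is $2\lambda\Delta_y$ clipped to $[-\underline p_y,\underline p_y]$, and

$$F-G=\lambda\sum_y\Big(|\Delta_y|-\frac{\underline p_y}{2\lambda}\Big)_+^2 .\tag{6}$$

Under the condition of Corollary 1, $F$ and $G$ have the same value and gradient. The point therefore minimizes $G$, and it minimizes $F$ because $F\ge G$. This proves the corollary.

**Tractability for $\lambda\le\lambda^*$.** Use Section A.1 to find a score $s$ within $\delta$ of the infimum of $G$. We show that $F(s)-G(s)=O(\delta)$ uniformly over data sets, which suffices.

*Step 1: approximate first-order conditions.* The quantity $(1+u^2)\sigma'(tu+b)$ is bounded for $u\in\mathbb R$ and $(t,b)\in[1/2,2]\times[-1,1]$. Also $|\sigma''|\le\sigma'$. Hence $G(ts+b)$ has a Lipschitz gradient on this rectangle, with a constant independent of the data. A descent step of length $\sqrt\delta$ shows that its gradient at $(1,0)$ is $O(\sqrt\delta)$.

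Suppose a term of (6) is nonzero, say for outcome 1. Let $h$ and $l$ be its cells with the higher and lower mean probability, and let $x_h,x_l$ be their predicted probabilities. The price of their gap is $p=\underline p_1$.

Let $x_+$ and $x_-$ be the probabilities in the outcome-0 cells, indexed so that $\mathbb Ex_+\ge\mathbb Ex_-$. Write $q_\pm$ for their masses and $\nu\in[0,\min q_\pm]$ for the price of their gap. Put $w_\pm=q_\pm\pm\nu(1-x_\pm)>0$ and

$$M'_r=\sum_\pm\mathbb E\big[w_\pm x_\pm(\operatorname{logit}x_\pm)^r\big].$$

Differentiation at $(t,b)=(1,0)$ gives

$$\partial_bG=M_0'-M_0,\qquad\partial_tG=M_1'-M_1.\tag{7}$$

*Step 2: $(M_0',M_1')$ lies in the closure of $\mathcal R$.* Since $0<w_\pm x_\pm\le q_\pm x_\pm(2-x_\pm)<q_\pm$, we have $0<M_0'<q$. Choose $z$ with $M_0'=qz/(1+z)$. By (1),

$$M_1'-(\log z+1+z)M_0'\ \ge\ -z\sum_\pm\mathbb Ew_\pm\ =\ -qz+z\nu(\mathbb Ex_+-\mathbb Ex_-)\ \ge\ -qz.$$

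Thus $M_1'\ge M_0'\log z=M_0'\operatorname{logit}(M_0'/q)$.

*Step 3: the gap is nearly at most $\Gamma_{hl}$.* Taking $x_h=x_l$ equal to a fixed constant close to 1 gives gap zero and a point of the open set $\mathcal R$. By Steps 1–2, our pair $(M_0,M_1)$ is within $O(\sqrt\delta)$ of the closure of $\mathcal R$. By convexity, mixing our two laws with that constant at a weight $O(\sqrt\delta)$ moves the pair into $\mathcal R$. Hence

$$|\Delta_1|\le\Gamma_{hl}+O(\sqrt\delta)\le \frac p{2\lambda}+O(\sqrt\delta).$$

Equation (6) now gives $F(s)-G(s)=O(\delta)$.

**Hardness for $\lambda>\lambda^*$.**

*Step 1: a profile that sustains a price above $p$.* Choose $(h,l)$, with outcome 1, and $x_h,x_l$ such that $(M_0,M_1)\in\mathcal R$ and $\mathbb Ex_h-\mathbb Ex_l>p/(2\lambda)$.

Put $\bar x=M_0/q$. Consider the law of a variable $x_0$ with mean $\bar x$ and atoms $\bar x/2$ and $u$. As $u$ runs from $\bar x$ to 1, the quantity $q\,\mathbb E[x_0\operatorname{logit}x_0]$ runs continuously from $M_0\operatorname{logit}\bar x$ to infinity. Choose $u$ so that it equals $M_1$.

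Let $V$ have scores $\operatorname{logit}x_h$ and $\operatorname{logit}x_l$ in cells $h$ and $l$, and $\operatorname{logit}x_0$ in both outcome-0 cells. Every affine image of $V$ has $\Delta_0=0$. By (7), $(1,0)$ is stationary for $G(tV+b)$. This function is strictly convex because $V$ is nonconstant. It therefore has $(1,0)$ as its unique minimizer and is coercive.

Since $F\ge G$, the minimizers of $F(tV+b)$ form a nonempty compact set $\mathcal M$. Every point of $\mathcal M$ has $2\lambda|\Delta_1|>p$. Otherwise, by (6), it would be stationary for $G$ and so equal $(1,0)$, where $2\lambda|\Delta_1|>p$. In particular, $t\ne0$ on $\mathcal M$.

*Step 2: adding mass where the objective is concave.* Among $h$ and $l$, fix a cell of mass $p$. Let $\kappa$ be $2\lambda$ times its mean probability minus that of the other cell. On $\mathcal M$ we have $|\kappa|>p$. By compactness, there is a $T$ such that for every $(t,b)\in\mathcal M$, one of the two points $s=b\pm tT$ satisfies

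$$p+\kappa(1-2\sigma(s))<0.\tag{8}$$

Form $V^\xi$ by giving this cell probability $\xi$ at each of $\pm T$ and scaling its old law by $1-2\xi$. As $\xi\to0$, the functions $F(tV^\xi+b)$ converge locally uniformly to $F(tV+b)$. They are uniformly coercive, because they are at least $(1-2\xi)\mathrm{BCE}(tV+b)$ and the penalty is bounded. Their minimizers therefore approach $\mathcal M$.

Fix a small $\xi>0$ and a minimizing affine image $V'$ of $V^\xi$. Then $F^*(V')=F(V')$, and one of the added atoms $s$ satisfies (8), with $\kappa$ evaluated at $V'$.

*Step 3: spreading.* Obtain $W$ by splitting that mass $\xi$ equally between $s-\alpha$ and $s+\alpha$. By (2),

$$F(W)-F(V')=\tfrac12\xi\alpha^2\sigma'(s)\big[p+\kappa(1-2\sigma(s))\big]+o(\alpha^2).$$

This is negative for small $\alpha>0$, and Lemma 2 applies. □

### A.4 PROOF OF PROPOSITION 2

The bound $\Gamma_{hl}\le1$ is immediate. For the lower bound, take a constant $x_l>x^\circ$, so that $\psi_l(x_l)<qx_l$. As the constant $x_h$ tends to 1, $(M_0,M_1)$ tends to $\psi_l(x_l)\,(1,\operatorname{logit}x_l)\in\mathcal R$. Letting $x_l\downarrow x^\circ$ gives $\Gamma_{hl}\ge1-x^\circ$.

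For the upper bound, write $\chi=\chi_z$. We have $qz=p_l+px^\circ\ge p$, so $\beta>0$. Applying (1) at $M_0/q$ shows that every feasible pair has $\mathbb E[\psi_h\chi(x_h)]+\mathbb E[\psi_l\chi(x_l)]\ge-qz$. Therefore

$$\Gamma_{hl}\le\beta qz+\sup_x\,[x+\beta\psi_h\chi]+\sup_x\,[-x+\beta\psi_l\chi].$$

Since $z\le1$, we have $-\chi(x)\le\log\frac{1-x}x+2\le1/x$. It follows that

$$(\psi_l\chi)''=-\frac{p_l+px}{x^2(1-x)}+2p\Big(\frac1x-\chi\Big)\le-\frac p{x^2(1-x)}+\frac{4p}x\le0 .$$

At $x^\circ$, the function $\psi_l\chi$ has value $-qz$ and derivative $1/\beta$. The second supremum is thus $-x^\circ-\beta qz$.

For the first supremum, use $1-x\le e^{-\operatorname{logit}x}$ to obtain

$$x+\beta\psi_h\chi-1\le z^{-1}e^{-1-z}\,e^{-\chi}(\beta p_h\chi-1)_+ .$$

The right side is largest at $\chi=1+1/(\beta p_h)$, which gives the stated bound. □

### A.5 PROOF OF PROPOSITION 3

Let the outcome-1 cells have masses $p$ and $p'$, and put $\pi=p+p'$ and $q=1-\pi$. Suppose these cells receive constant probabilities $x_*$ and $x$, and the outcome-0 cells share a law. The three penalties then equal $\omega(|x_*-x|)$, where $\omega(u)$ is $\lambda u^2$, $\mu u$ or $\lambda u/4$. For $x\in(0,1)$ and $x_*\in(0,1]$, define

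$$\Lambda_m(x,x_*)=-p\log x_*-p'\log x-m\log(1-x)+\omega(|x_*-x|).$$

Put $J(m)=\min\Lambda_m$ and $J_1(m)=\min_x\Lambda_m(x,1)$.

**Lemma 3.** *For each of the three penalties and $0<m<q$, every error below $\min\{J_1(m),J(q)\}-J(m)$ is NP-hard.*

*Proof.* Let $U$ equal a large number $T$ in the cell of mass $p$, and 0 in the cell of mass $p'$. In both outcome-0 cells, let it equal 0 with probability $m/q$ and $-1$ otherwise.

In computing $F^*(U)$ we may restrict to $F(tU+b)\le H$. This bounds $|b|$ independently of $T$, since both outcomes occur at $U=0$. If $t\ge T^{-1/2}$, then $\sigma(tT+b)\to1$ uniformly as $T\to\infty$, so $F\ge J_1(m)-o(1)$. If $t<T^{-1/2}$, then $\ell_0(b-t)\ge\ell_0(b)-T^{-1/2}$, so $F\ge J(q)-o(1)$.

Given $x,x_*\in(0,1)$, put $V=t_0U+\operatorname{logit}x$ with $t_0$ large. Then $F^*(V)=F^*(U)$. Form a spread $W$ by moving the first cell to $\operatorname{logit}x_*$ with probability $1-\xi$, and otherwise to the larger value that preserves its mean. As $t_0\to\infty$ and $\xi\to0$, we have $F(W)\to\Lambda_m(x,x_*)$. Take this value arbitrarily close to $J(m)$ and apply Lemma 2. □

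*Step 1: algorithms.* We have $F=\max_{\|\nu\|_2\le\mu}(\mathrm{BCE}+\nu_0\Delta_0+\nu_1\Delta_1)$. For $\mu\le p$, every cell's term is convex by Lemma 1. For $p<\mu\le p''$, only the smallest cell's term can fail to be convex. Replacing it by $\tilde\varphi$ lowers the objective by an amount between 0 and $\gamma(\mu)$. Section A.1 gives both algorithmic claims.

*Step 2: hardness for every $\mu>p$.* Fix $m\in(0,q)$, so that $J(q)>J(m)$. At the minimizer defining $J_1(m)$, the left derivative in $x_*$ is $\mu-p>0$. Thus $J_1(m)>J(m)$, and Lemma 3 applies.

*Step 3: the exact error.* Put $r=p/\mu$ and $m=\pi(1-r)/r$. The hypothesis gives $q-m=1-\pi\mu/p>0$.

Define $\tilde\Lambda_m\le\Lambda_m$ by replacing $|x_*-x|$ with $x_*-x$. This function is convex, separable and stationary at $(r,r)$. It equals $\Lambda_m$ whenever $x_*\ge x$. Hence

$$J(m)=\tilde\Lambda_m(r,r),\qquad J_1(m)=\tilde\Lambda_m(r,1)=J(m)+\gamma(\mu).$$

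The $x$-derivative of $\tilde\Lambda_q$ is negative for $x<p'$, so its minimizer has $-\log(1-x)\ge p'$. Therefore $J(q)\ge J(m)+(q-m)p'\ge J(m)+\gamma(\mu)$. Lemma 3 completes the proof. □

### A.6 PROOF OF PROPOSITION 4

*(a)* Keep the notation $p,p',\pi$, and choose $\xi\in(0,1)$ with $\lambda\xi/4<p'/\pi$. Let $U=0$ in the cell of mass $p'$. In each other cell, let $U=1$ with probability $\xi$ and $U=0$ otherwise.

An affine image of $U$ assigns arbitrary probabilities $x_0,x_1$ to the two values, and its penalty is $\lambda\xi^2|x_1-x_0|/4$. Both outcomes occur at both values, so a minimizing image $V$ exists.

If $x_0=x_1$ at the minimum, both equal $\pi$. There $\partial\,\mathrm{BCE}/\partial x_1=\xi p'/\pi>\lambda\xi^2/4$, so lowering $x_1$ improves the objective. Hence $x_0\ne x_1$.

In the cell of mass $p$, split the atom $s=\operatorname{logit}x_1$ equally between $s\pm\alpha$. The integral in $\mathcal D$ changes by $-\xi^2\sigma'(s)\alpha/2+O(\alpha^2)$, while BCE changes by $O(\alpha^2)$. For small $\alpha>0$, this spread has $F(W)<F(V)=F^*(V)$. Apply Lemma 2.

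*(b)* Setting $x=x_*$ shows that $J(m)\to0$ as $m\to0$, uniformly in the weight. Now fix $m$ and let the weight tend to infinity. A bounded value of $\Lambda_m$ or $\Lambda_q$ confines $x$ to a compact subset of $(0,1)$ and forces $|x-x_*|\to0$. Thus $J_1(m)\to\infty$ and $J(q)\to H$, and Lemma 3 gives the claim. Finally, the best constant score has $F=H$, and $F\ge0$ always. □

## B NUMERICAL EVALUATION

The FAN paper's Table 8 gives $(p_{11},p_{01},p_{10},p_{00})=(23291,\,56639,\,54048,\,216022)/350000$.

**Critical weight.** For $l=(1,1)$ and $h=(0,1)$, Proposition 2 gives $x^\circ\approx0.08561$, $z\approx0.09362$ and $\beta p_h\approx0.1890$. Hence $0.9143<\Gamma_{hl}<0.9157$. The reverse pair has $x^\circ\approx0.1841$ and $\Gamma_{hl}<0.82$. The outcome-0 pairs contribute at least $p_{10}/2>0.077$ to the minimum defining $\lambda^*$. Therefore $0.0363<\lambda^*<0.0364$.

**Unsquared penalty.** At $\mu=p_{10}$, we have $\gamma(\mu)<0.032$ and $p'(1-\pi\mu/p)>0.076$. The first quantity increases with $\mu$ and the second decreases. The condition of Proposition 3 thus holds throughout $(p_{11},p_{10}]$.

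**Weight $\lambda=3$.** Apply Lemma 3 with $m=0.235$.

- Taking $x=x_*=1/2$ gives $J(m)<0.322$.
- With $u=1-x$, we have $J_1(m)\ge\min_{u>0}(p'u-m\log u+3u^2)>0.529$. The minimum is at $u\approx0.1849$.
- Use $3d^2\ge\nu d-\nu^2/12$ with $d=x_*-x$ and $\nu=p/\pi$. The resulting convex minorant of $\Lambda_q$ is minimized at $x=x_*=\pi$, so $J(q)\ge H-\nu^2/12>0.530$.

Every error up to $0.207$ is therefore NP-hard.
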